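# Exact solution of random generalized assignment problems with many agents, flexible jobs and dispersed profits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Generalized Assignment Problem with Flexible Jobs (GAPFJ), each of $n$ jobs is assigned to one of $m$ capacitated agents and its size is chosen from an interval. Known polynomial-time exact methods for random generalized assignment problems keep $m$ fixed. We give a deterministic algorithm for the GAPFJ that, with high probability, returns a provably optimal solution in near-linear time for up to order $n/\log n$ agents. The guarantee is for independent jobs with uniformly distributed unit revenues. It requires that every agent attracts enough flexible jobs, that capacities lie within the range spanned by the job sizes, and that fixed profits are sufficiently dispersed. In a symmetric model with lognormal or Pareto profits, the dispersion condition is automatic when $m\to\infty$ and $\log n=o(m)$. In that case the set partitioning relaxation is also exact with probability tending to one. In contrast, for rigid jobs with arbitrary requirements and uniform profits, exact solution is NP-hard under randomized reductions, however widely the profits are spread.

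*Keywords:* Generalized assignment problem; Flexible jobs; Exact algorithms; Average case analysis; Set partitioning

## 1. Introduction

For several decades, probabilistic analysis has been used to explain why large assignment and packing problems are often easier than their worst-case complexity suggests. For the Generalized Assignment Problem (GAP), Romeijn and Piersma [17] studied the feasibility and value of random instances, and Romeijn and Romero Morales [18] gave asymptotically optimal greedy heuristics. Rainwater, Geunes and Romeijn [16] introduced the *Generalized Assignment Problem with Flexible Jobs* (GAPFJ), in which the supplier also chooses the size of each job within limits set by the customer. Their applications include steel production and sales force planning. They gave a heuristic whose relative error vanishes as the number of jobs $n$ grows with the number of agents $m$ fixed. Their experiments suggest that the relevant quantity is the ratio $n/m$. In this paper we ask whether random instances can be solved *exactly* when $m$ grows with $n$.

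Existing exact results do not reach this regime. Dyer and Frieze [9] solve the GAP with uniform data, with high probability, in time $n^{O_m(1)}$. Dey, Dubey and Molinaro [7] bound branch-and-bound trees for random packing programs with a fixed number $m$ of constraints, and Borst, Dadush and Mikulincer [4] obtain trees of size $n^{\mathrm{poly}(m)}$ for a range of distributions. Dey, Molinaro and Xu [8] allow a growing number of constraints in two-stage programs, and obtain a quasi-polynomial number of branch-and-price nodes. These analyses count the solutions whose reduced cost is within the total integrality gap, and the resulting exponent grows with the number of constraints.

We show that flexibility can remove this dependence. Our main result, Theorem 3.11, concerns independent jobs with uniform unit revenues. It assumes that every agent attracts enough flexible jobs, that capacities lie within the range spanned by the job sizes, and that near-ties between agents are sufficiently rare. It needs no randomness in the resource requirements. Under these assumptions, with high probability, a simple algorithm finds an optimal solution and proves its optimality in time nearly linear in the size of the input.

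For symmetric instances (Corollary 3.12) it suffices that $n$ is at least a large multiple of $m\log m$, that capacity per job lies strictly between the mean smallest and mean largest requirement, and that the spread of the fixed profits exceeds a constant. For lognormal or Pareto profits no condition on the spread is needed, provided that all agents are eligible, $m\to\infty$ and $\log n=o(m)$. To our knowledge, these are the first polynomial-time exact guarantees for random generalized assignment problems in which the number of binding capacities grows polynomially with $n$.

We prove two further results. Under the same assumptions, Theorem 4.1 bounds the probability that the set partitioning relaxation used in branch-and-price (Savelsbergh [19]) has any gap. In the lognormal and Pareto cases this probability tends to zero. Theorem 5.1 shows that dispersion alone is not enough: with rigid jobs and arbitrary requirements, the problem is NP-hard under randomized reductions even for independent uniform profits.

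Our algorithm alternates between bounding the price of each agent's capacity and deleting assignments that these bounds show to be dominated. Tests of this kind are classical. They appear in warehouse location (Akinc and Khumawala [1]), as dead-end elimination (Desmet et al. [6]), and in lattice reductions for supermodular and submodular problems (Jia [12], Mei, Zhang and Lu [14]). Reducing a problem to components of logarithmic size is familiar from Beck [2]. Our dispersion condition resembles that of Gamarnik, Goldberg and Weber [10], who obtain approximation schemes for random decision networks of bounded degree. Here degrees are unbounded and the solution is exact.

The main difficulty is that an agent may compete with others for order $n/m$ jobs. To leave only a bounded number of them undecided, its price must be located to within order $m/n$. This is much finer than the random fluctuation of the price, and all $m$ prices depend on the jobs in question. We resolve this by showing that, on any component that survives elimination, the lower price bounds coincide exactly with prices defined by the jobs *outside* that component.

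Section 2 formulates the problem and a relaxation of it. Section 3 develops and analyzes the algorithm. Section 4 treats the set partitioning relaxation, Section 5 treats rigid jobs, and Section 6 concludes.

## 2. Generalized assignment problem with flexible jobs

### 2.1. Model formulation and analysis

There are $m\ge2$ agents, and agent $i$ has capacity $b_i>0$. Job $j$ must be assigned to one agent from a nonempty set $\mathcal I_j$ of eligible agents. Performing job $j$ at agent $i$ with size $v\in[\ell_{ij},u_{ij}]$ earns $p_{ij}+r_{ij}v$ and consumes $a_{ij}+v$ units of capacity. With sums restricted to eligible pairs, the GAPFJ is

$$
\begin{aligned}
\text{maximize }\ &\sum_{i,j}(p_{ij}x_{ij}+r_{ij}v_{ij})\\
\text{subject to }\ &\sum_j(a_{ij}x_{ij}+v_{ij})\le b_i && i=1,\dots,m\\
&\sum_i x_{ij}=1 && j=1,\dots,n\\
&\ell_{ij}x_{ij}\le v_{ij}\le u_{ij}x_{ij},\quad x_{ij}\in\{0,1\} && j=1,\dots,n;\ i\in\mathcal I_j .
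\end{aligned}\tag{P}
$$

We assume $a_{ij},r_{ij}\ge0$ and $0\le\ell_{ij}\le u_{ij}$. We choose the units of capacity and money so that $a_{ij}+u_{ij}\le1$ and all unit revenues lie in an interval $\Lambda=[\underline r,\bar r]$ with $\underline r\ge0$ and $\bar r=\underline r+1$.

Following [16], the *pseudo-profit* of an assignment at capacity price $\mu$ is

$$f_{ij}(\mu)=p_{ij}+\max_{\ell_{ij}\le v\le u_{ij}}\big(r_{ij}v-\mu(a_{ij}+v)\big).$$

This function is convex, nonincreasing and 1-Lipschitz. Its right derivative is $-w_{ij}(\mu)$, where

$$w_{ij}(\mu)=\begin{cases}a_{ij}+u_{ij}&\text{if }\mu<r_{ij}\\ a_{ij}+\ell_{ij}&\text{if }\mu\ge r_{ij}.\end{cases}$$

Let $V_i(J)$ be the largest profit that agent $i$ can earn from a set $J$ of eligible jobs, with $V_i(J)=-\infty$ if they do not fit. We work with the related function

$$F_i(J)=\min_{\mu\in\Lambda}\Big(\mu b_i+\sum_{j\in J}f_{ij}(\mu)\Big).\tag{1}$$

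Let (R) be the problem of maximizing $\sum_iF_i(J_i)$ over all assignments $(J_1,\dots,J_m)$ of jobs to eligible agents. In effect, (R) lets agents buy capacity at price $\bar r$ and sell it at price $\underline r$.

Finally, let $\pi_i(J)$ be the smallest $\mu\in\Lambda$ with $\sum_{j\in J}w_{ij}(\mu)\le b_i$, or $\bar r$ if there is none.

**Lemma 2.1.** *For every agent $i$ and set $J$ of eligible jobs, the following hold.*

(i) *$V_i(J)\le F_i(J)$, with equality if*

$$\sum_{j\in J}(a_{ij}+\ell_{ij})\le b_i\le\sum_{j\in J}(a_{ij}+u_{ij}).\tag{2}$$

(ii) *The price $\pi_i(J)$ attains the minimum in* (1) *and is nondecreasing in $J$.*

(iii) *For an eligible job $j\notin J$,*

$$f_{ij}\big(\pi_i(J\cup\{j\})\big)\le F_i(J\cup\{j\})-F_i(J)\le f_{ij}\big(\pi_i(J)\big).$$

**Proof.** By linear programming duality, $V_i(J)$ is the infimum of the function in (1) over all $\mu\ge0$. This function is convex, with right derivative $b_i-\sum_{j\in J}w_{ij}(\mu)$. Under (2), the derivative is nonpositive below $\underline r$ and nonnegative above $\bar r$, which proves (i). The same formula and $w_{ij}\ge0$ give (ii).

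For the upper bound in (iii), use $\mu=\pi_i(J)$ in the definition of $F_i(J\cup\{j\})$. For the lower bound, use $\mu=\pi_i(J\cup\{j\})$ in the definition of $F_i(J)$. □

## 3. An exact algorithm

### 3.1. Development of the algorithm

The algorithm maintains a set $\mathcal T_j$ of *candidate* agents for each job. A job is *decided* if it has one candidate, and *undecided* otherwise. The decided jobs of an agent give a lower bound on its price, and all its candidate jobs give an upper bound. Tighter bounds rule out more candidates, which tightens the bounds again.

**Algorithm – Elimination phase**

*Step 0.* Set $\mathcal T_j=\mathcal I_j$ for all $j$.

*Step 1.* For every agent $i$, set

$$\mathcal D_i=\{j:\mathcal T_j=\{i\}\},\quad \mathcal C_i=\{j:i\in\mathcal T_j\},\quad \underline\lambda_i=\pi_i(\mathcal D_i),\quad \bar\lambda_i=\pi_i(\mathcal C_i).$$

*Step 2.* Simultaneously delete from each $\mathcal T_j$ every agent $i$ with

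$$f_{ij}(\underline\lambda_i)<\max_{h\in\mathcal T_j}f_{hj}(\bar\lambda_h).\tag{3}$$

If anything was deleted, return to Step 1.

One pass through Steps 1 and 2 is a *round*, and $B_\tau=\prod_i[\underline\lambda_i,\bar\lambda_i]$ denotes the box computed in round $\tau$. The *core* is the bipartite graph that joins each job left undecided by the last round to its candidates.

**Algorithm – Enumeration phase**

*Step 3.* Assign every decided job to its candidate. For each component of the core, try all assignments of its jobs to their candidates, and keep one that maximizes the sum of $F_i$ over its agents.

*Step 4.* If every resulting set $J_i$ satisfies (2), determine the job sizes by solving a continuous knapsack problem for each agent, and return this solution. Otherwise, report failure.

Given a price vector $\lambda\in\Lambda^m$, we call agent $i$ *best* for job $j$ if it maximizes $f_{ij}(\lambda_i)$ over $\mathcal I_j$. The job *prefers* $i$ if $i$ is its only best agent.

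**Theorem 3.1.** *For every instance, the following hold.*

(i) *The boxes $B_\tau$ are nested. If $\lambda\in B_\tau$, every agent that is best for job $j$ at $\lambda$ is still a candidate for $j$ after round $\tau$.*

(ii) *Step 3 finds an optimal solution to* (R).

(iii) *Any solution returned in Step 4 is optimal for* (P).

**Proof.** The sets $\mathcal T_j$ remain nonempty, because an agent attaining the maximum in (3) is not deleted. Thus $\mathcal D_i$ grows, $\mathcal C_i$ shrinks and $\mathcal D_i\subseteq\mathcal C_i$, so the boxes are nested. If (3) holds with maximizer $h$, then $f_{ij}(\lambda_i)<f_{hj}(\lambda_h)$ throughout the current box and all later boxes. This proves (i).

For (ii), we show by induction that an optimal assignment of (R) uses only candidates. If this holds at the start of a round, then $\mathcal D_i\subseteq J_i\subseteq\mathcal C_i$ for all $i$. Suppose that $j\in J_i$ and that (3) holds with maximizer $h$. Then $h\ne i$, $\mathcal D_i\subseteq J_i\setminus\{j\}$ and $J_h\cup\{j\}\subseteq\mathcal C_h$. By Lemma 2.1, moving $j$ from $i$ to $h$ increases the objective by at least

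$$f_{hj}(\bar\lambda_h)-f_{ij}(\underline\lambda_i)>0,\tag{4}$$

a contradiction. Restricted to the final candidates, (R) separates over the components of the core, and (ii) follows. Claim (iii) follows from (ii) and Lemma 2.1(i). □

### 3.2. Average case analysis of the algorithm

We write random parameters in capitals. The jobs are independent, but need not be identically distributed. Conditional on $\mathcal I_j$ and on all fixed profits and requirements $(P_{ij},A_{ij},L_{ij},U_{ij})_{i\in\mathcal I_j}$, each unit revenue $R_{ij}$ is uniform on $\Lambda$. The parameters of one job may otherwise be dependent. Capacities are deterministic, and $N$ is a deterministic upper bound on $\sum_j|\mathcal I_j|$. Running time counts arithmetic operations and comparisons.

Let $Q_{ij}=P_{ij}-\underline rA_{ij}$. Our normalization gives $|f_{ij}(\mu)-Q_{ij}|\le1$ for all $\mu\in\Lambda$. For $i\in\mathcal I_j$, we say that job $j$ is

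- *firm* for $i$ if $Q_{ij}>Q_{hj}+2$ for all $h\in\mathcal I_j\setminus\{i\}$;
- *possible* for $i$ if $Q_{ij}\ge Q_{hj}-2$ for all $h\in\mathcal I_j$;
- a *reserve job* of $i$ if it is firm for $i$ and $U_{ij}-L_{ij}\ge\delta$.

Here $\delta$ is the reciprocal of a positive integer. None of these properties depends on the unit revenues. A firm job prefers its agent at all prices in $\Lambda^m$. After the first round, $\mathcal D_i$ contains all jobs firm for $i$, and $\mathcal C_i$ contains only jobs possible for $i$. The *revenue* of a reserve job means its unit revenue at its own agent.

**Assumption 3.2 (Flexibility).** Every agent has in expectation at least $k\ge1$ reserve jobs.

**Assumption 3.3 (Capacities).** For some $\eta\in(0,1)$ and every agent $i$,

$$E\sum_{j\text{ firm for }i}(A_{ij}+U_{ij})\ge(1+\eta)b_i,\qquad E\sum_{j\text{ possible for }i}w_{ij}(\bar r-\eta)\le(1-\eta)b_i.$$

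A *tie* is a triple $e=(j,h,T)$ consisting of a job $j$, a set $T$ of at least two agents, and a *leader* $h\in T$. Let $\mathcal E_e(\lambda,\varepsilon)$ be the event that $T\subseteq\mathcal I_j$, that $h$ is best for $j$ at $\lambda$, and that $f_{ij}(\lambda_i)\ge f_{hj}(\lambda_h)-\varepsilon$ for all $i\in T$.

**Assumption 3.4 (Dispersion).** There are numbers $\gamma_e$ such that $\Pr(\mathcal E_e(\lambda,\varepsilon))\le\gamma_e\varepsilon$ for all fixed $\lambda\in\Lambda^m$ and $\varepsilon\in[0,2]$, and

$$\theta\equiv\frac{8\Gamma}{\delta k}\le1,\qquad\text{where }\ \Gamma=\max_i\sum_{e=(j,h,T):\ i\in T}8^{|T|}\gamma_e .$$

Assumption 3.4 says that a change in price alters an agent's load mainly through job sizes rather than through reassignment. For example, suppose that the eligibility sets and requirements are deterministic, with $|\mathcal I_j|\le d$ and each agent eligible for at most $K$ jobs. If the fixed profits have densities at most $\varphi$ and are independent of each other and of the revenues, we may take $\gamma_e=\varphi$ for $T\subseteq\mathcal I_j$ and $\gamma_e=0$ otherwise. Then

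$$\Gamma\le d\,9^d\varphi K.\tag{5}$$

When $k$ is proportional to $K$, a small constant $\varphi$ therefore suffices.

Let $\mathcal G$ be the event that the following hold for every agent $i$.

(G1) $\displaystyle\sum_{j\text{ possible for }i}w_{ij}(\bar r-\eta)\le b_i\le\sum_{j\text{ firm for }i}(A_{ij}+U_{ij})$.

(G2) For every $y\in[\eta,1]$, at least $ky/2$ reserve jobs of $i$ have revenue above $\bar r-y$.

**Lemma 3.5.** *There are $C,c>0$, depending only on $\delta$ and $\eta$, such that $\Pr(\mathcal G)\ge1-Cme^{-ck}$. On $\mathcal G$, Step 4 returns a solution and the final prices satisfy $\bar\lambda_i\le\bar r-\eta$.*

**Proof.** Reserve jobs contribute at least $\delta\eta k$ to the second expectation in Assumption 3.3, so $b_i\ge\delta\eta k$. The sums in (G1) have independent terms in $[0,1]$, and Chernoff's bound applies to both.

For (G2), it suffices to have at least $2ky/3$ such jobs at each point $y=\eta(4/3)^l\le1$, $l=0,1,\dots$. Each of these requirements fails with probability at most $e^{-k\eta/18}$. A union bound gives the first claim.

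The final sets $\mathcal C_i$ and $J_i$ contain all jobs firm for $i$, and only jobs possible for $i$. Hence (G1) implies both (2) and the bound on $\bar\lambda_i$. □

#### 3.2.1. Prices of a reduced instance

Fix a set $S$ of jobs. Call $\lambda\in\Lambda^m$ *$S$-admissible* if every agent $i$ with $\lambda_i<\bar r$ satisfies

$$\sum_{j\notin S:\ j\text{ prefers }i\text{ at }\lambda}w_{ij}(\lambda_i)\le b_i.\tag{6}$$

As in the ascending auctions of Kelso and Crawford [13], raising one price can only increase the demand for other agents. This yields a least admissible vector.

**Lemma 3.6.** *There is a componentwise least $S$-admissible vector $\lambda^S$, and it depends only on jobs outside $S$.*

*Let $\mathcal U$ be the set of reserve jobs outside $S$ whose revenue exceeds the price $\lambda^S_i$ of their agent $i$. Conditional on $\lambda^S$, on $\mathcal U$ and on the agents of these jobs, their revenues are independent and uniform on the respective intervals $(\lambda_i^S,\bar r]$.*

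**Proof.** The vector $(\bar r,\dots,\bar r)$ is admissible. Let $\lambda^S$ be the componentwise infimum of all admissible vectors, and suppose $\lambda^S_i<\bar r$. Take an admissible $\lambda$ with $\lambda_i$ sufficiently close to $\lambda_i^S$. Every job that prefers $i$ at $\lambda^S$ also prefers $i$ at $\lambda$, since $\lambda\ge\lambda^S$ and pseudo-profits are continuous and nonincreasing. Also $w_{ij}(\lambda_i)=w_{ij}(\lambda^S_i)$, by right continuity. Thus (6) holds at $\lambda^S$.

Now condition on all non-revenue data outside $S$ and on all data of the non-reserve jobs outside $S$. Then $\lambda^S$ is a function of the revenues of the reserve jobs outside $S$, which are independent and uniform.

Suppose that we change the revenues in $\mathcal U$, keeping each above the price of its agent. For $\lambda\le\lambda^S$ the left side of (6) is unchanged, because the affected jobs are firm and remain at their largest size. Hence $\lambda^S$ is still the least admissible vector, and $\mathcal U$ is unchanged.

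Fix a value of $\mathcal U$ and the revenues of the other reserve jobs. The revenue vectors on $\mathcal U$ that produce this value therefore form a union of boxes. Each box is a product of intervals $(\lambda_i^S,\bar r]$, and $\lambda^S$ is constant on it. Any two such boxes intersect, so they have the same $\lambda^S$ and coincide. The conditional distribution is thus uniform on a single box, as claimed. □

The next lemma connects these prices to the algorithm.

**Lemma 3.7.** (i) *If all jobs in $S$ are undecided after round $\tau$, then $\lambda^S\in B_\tau$.*

(ii) *If $S$ is the job set of a component of the core, then $\lambda_i^S$ equals the final lower bound $\underline\lambda_i$ for every agent $i$ of that component.*

**Proof.** We prove (i) by induction over the rounds up to $\tau$. In any round, Theorem 3.1(i) shows that a job preferring $i$ at $\bar\lambda$ belongs to $\mathcal C_i$. Since $\bar\lambda_i=\pi_i(\mathcal C_i)$, the vector $\bar\lambda$ is $S$-admissible, and so $\lambda^S\le\bar\lambda$.

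The jobs in $\mathcal D_i$ lie outside $S$ and prefer $i$ at $\lambda^S$. In the first round this holds because they have only one eligible agent. In later rounds it follows from Theorem 3.1(i), since $\lambda^S$ lies in the preceding box. By (6), $\lambda^S_i\ge\pi_i(\mathcal D_i)=\underline\lambda_i$.

For (ii), consider the vector that equals $\underline\lambda$ on the agents of the component and $\bar\lambda$ elsewhere. It lies in the final box, so every job preferring $i$ at this vector belongs to $\mathcal C_i$. For agents of the component we have $\mathcal C_i\setminus S=\mathcal D_i$. The vector is therefore $S$-admissible, which gives $\lambda^S_i\le\underline\lambda_i$ on the component. Part (i) gives the reverse inequality. □

#### 3.2.2. The size of the core

Flexibility enters through the following observation. Consider a round that starts with all reserve jobs decided and with agent $i$ a candidate for $t$ undecided jobs. For $\mu\in[\underline\lambda_i,\bar r]$,

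$$\text{if }(\underline\lambda_i,\mu]\text{ contains the revenues of at least }t/\delta\text{ reserve jobs of }i,\text{ then }\bar\lambda_i\le\mu.\tag{7}$$

This is trivial if $\underline\lambda_i=\bar r$. Otherwise $\mathcal D_i$ fits at price $\underline\lambda_i$, raising the price to $\mu$ frees at least $t$ units, and the undecided jobs need at most $t$ units.

A *cluster* $H$ is a nonempty set of ties with distinct jobs, such that the graph joining each job to its set $T$ is connected. We write $s=|H|$ for its number of jobs and $z$ for its number of edges. Let $t_i$ be the number of its ties that contain agent $i$, and $c_i$ the number led by $i$. Then $\sum_it_i=z$ and $\sum_ic_i=s$.

We say that $H$ *occurs* if its graph is a component of the core and, in each of its ties $(j,h,T)$, the leader maximizes $f_{ij}(\underline\lambda_i)$ over $i\in T$ at the final prices. Every component that contains a job is the graph of a cluster that occurs.

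**Lemma 3.8.** *For every cluster $H$,*

$$\Pr(\mathcal G\text{ holds and }H\text{ occurs})\le\Big(\frac4{\delta k}\Big)^s2^z\prod_ic_i!\prod_{e\in H}\gamma_e .$$

**Proof.** Let $S$ be the job set of $H$. For an agent $i$ of $H$, let $n_i$ be the number of its reserve jobs outside $S$ with revenue above $\lambda^S_i$, and put $\alpha_i=t_i/\delta$. Let $W_i\le1$ be the distance from $\lambda_i^S$ to the $\alpha_i$-th smallest of these revenues, or to $\bar r$ if $n_i<\alpha_i$. Let $\mathcal G_H$ be the event that

$$\frac{\bar r-\lambda_i^S}{n_i+1}\le\frac2k\quad\text{for all agents }i\text{ of }H.$$

All these objects depend only on jobs outside $S$.

Suppose that $\mathcal G$ holds and $H$ occurs. Then $S$ contains no reserve job. By Lemmas 3.5 and 3.7, $\lambda_i^S=\underline\lambda_i\le\bar r-\eta$ for the agents of $H$. Thus (G2) implies $\mathcal G_H$, and (7) gives $\bar\lambda_i-\underline\lambda_i\le W_i$.

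Consider $e=(j,h,T)\in H$. Since $\lambda^S$ lies in the final box, all best agents for $j$ at $\lambda^S$ are in $T$. Since $\lambda^S=\underline\lambda$ on $T$, the leader $h$ is one of them. Moreover, (3) fails for every $i\in T$, so

$$f_{ij}(\lambda_i^S)=f_{ij}(\underline\lambda_i)\ge f_{hj}(\bar\lambda_h)\ge f_{hj}(\lambda_h^S)-W_h.$$

Hence $\mathcal E_e(\lambda^S,W_h)$ holds. Conditioning on the jobs outside $S$ and using Assumption 3.4, we obtain

$$\Pr(\mathcal G\text{ holds and }H\text{ occurs})\le E\Big[\mathbf 1_{\mathcal G_H}\prod_iW_i^{c_i}\Big]\prod_{e\in H}\gamma_e.\tag{8}$$

Now condition as in Lemma 3.6. This determines $\mathcal G_H$ and makes the $W_i$ independent. If $\alpha_i\le n_i$, the moment formula for uniform order statistics shows that the conditional mean of $W_i^{c_i}$ is

$$(\bar r-\lambda_i^S)^{c_i}\,\frac{\alpha_i(\alpha_i+1)\cdots(\alpha_i+c_i-1)}{(n_i+1)\cdots(n_i+c_i)}.$$

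If $\alpha_i>n_i$, this expression is an upper bound. On $\mathcal G_H$ it is at most

$$\Big(\frac2k\Big)^{c_i}c_i!\binom{\alpha_i+c_i-1}{c_i}\le\Big(\frac2k\Big)^{c_i}c_i!\Big(\frac2\delta\Big)^{c_i}\Big(1-\frac\delta2\Big)^{-\alpha_i}\le\Big(\frac4{\delta k}\Big)^{c_i}c_i!\,2^{t_i}.$$

The first inequality bounds one term of the binomial series of $(1-\delta/2)^{-\alpha_i}$ by its sum. The second uses $(1-\delta/2)^{1/\delta}\ge1/2$. Multiplying over $i$ and substituting in (8) completes the proof. □

For use in Section 4, we also define

$$\Gamma'=\max_{i\ne i'}\sum_{e=(j,h,T):\ i,i'\in T}8^{|T|}\gamma_e,\qquad\theta'=\frac{8m\Gamma'}{\delta k}.$$

**Lemma 3.9.** *Fix an agent $i_0$. The probability that $\mathcal G$ holds and that the component of $i_0$ has $s\ge1$ jobs and $z$ edges is at most $\theta^s2^{-z}$. The probability that, in addition, this component contains a cycle is at most $sz\,\theta^{s-1}2^{-z}\theta'/m$.*

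**Proof.** We sum Lemma 3.8 over the clusters $H$ that contain $i_0$ and have the given $s$ and $z$. The factorials will be absorbed by listing each cluster in many orders.

By connectedness, the ties of $H$ can be ordered so that each contains a *reached* agent, meaning $i_0$ or an agent of an earlier tie. Fix such an order. Give each tie an *owner*: its leader if the leader is already reached, and otherwise any of its reached agents. Let agent $i$ own $o_i$ ties. A tie that is led but not owned by $i$ must be the first to contain $i$. Thus $c_i\le o_i+1$, and

$$\prod_ic_i!\le2^s\prod_io_i!.\tag{9}$$

For each agent, choose an order of the ties that it owns. There are $\prod_io_i!$ choices in all, and each gives a list $(e_1,\dots,e_s)$ as follows. Give $i_0$ the number 1 and process agents in order of their numbers. To process an agent, append the ties it owns in the chosen order. Whenever a tie is appended, give the next numbers to its unnumbered agents, in order of index. By induction along the order that defined the owners, every owner receives a number, so every tie is listed. Different clusters or different choices give different lists.

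Record also the numbers of the owners of $e_1,\dots,e_s$. This sequence is nondecreasing, and $H$ has at most $z-s+1$ agents. There are therefore at most $\binom zs\le2^z$ possible sequences.

Once the sequence is fixed, $e_1,\dots,e_{l-1}$ determine an agent that $e_l$ must contain. Summing successively over $e_s,\dots,e_1$, we find that the sum of $8^z\prod_l\gamma_{e_l}$ over the lists with this sequence is at most $\Gamma^s$. Together with (9), this gives

$$\sum_H\prod_ic_i!\prod_{e\in H}\gamma_e\le2^s\,2^z\,8^{-z}\,\Gamma^s.$$

Lemma 3.8 now yields the first bound.

If $H$ contains a cycle, then some $e_l$ contains a previously numbered agent other than its owner. There are at most $sz$ choices for $l$ and for the number of that agent. For each choice, the sum over $e_l$ is at most $\Gamma'$ instead of $\Gamma$. This gives the second bound. □

The elimination phase has at most $N$ rounds, so it always takes polynomial time. Under our model it is much faster.

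**Lemma 3.10.** *The elimination phase can be implemented in expected time $O(N\log^3n)$. Afterwards, each assignment of a component with $z$ edges can be evaluated in time $O(z\log n)$.*

**Proof.** See the Appendix. □

We can now prove the main result.

**Theorem 3.11.** *Consider independent jobs with uniform unit revenues that satisfy Assumptions 3.2–3.4. There is an event $\mathcal G$ of probability at least $1-Cme^{-ck}$ on which the algorithm returns an optimal solution to* (P), *and*

$$E\big[\mathbf 1_{\mathcal G}\cdot\text{running time}\big]=O(N\log^3n).$$

*The constants $C,c>0$ depend only on $\delta$ and $\eta$, and the constant in the time bound is absolute.*

**Proof.** The first claim follows from Theorem 3.1 and Lemma 3.5. Since $t\le3^{t/3}$ for every positive integer $t$, a component with $z$ edges has at most $3^{z/3}$ assignments. It also has at most $z/2$ jobs. By Lemma 3.9, the expected time of the enumeration on $\mathcal G$ is at most

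$$O(m\log n)\sum_{z\ge2}z^2\,3^{z/3}\,2^{-z}=O(m\log n).$$

Assumption 3.2 implies $m\le n\le N$. Step 4 takes time $O(N\log n)$, and Lemma 3.10 covers the elimination phase. □

**Remark 1.** Let $m\to\infty$ with $\delta,\eta$ fixed and $k\ge(2/c)\ln m$. By Markov's inequality, the algorithm returns an optimal solution within $N\log^4n$ operations with probability tending to one. By Lemma 3.9, all components of the core have $O(\log m)$ edges with probability tending to one.

### 3.3. Symmetric instances

We now specialize to a model of the type used for the experiments in [16]. Each $\mathcal I_j$ is a uniformly random set of $d$ agents, where $2\le d\le m$. The fixed profits are i.i.d. with density $g$ and distribution function $G$. The unit revenues are uniform on $[1,2]$. The requirements are distributed as a fixed triple $(A,L,U)$ with $U-L\ge\delta$. Within a job, the revenues may be either identical or independent across agents, and so may the requirements. Eligibility, profits, revenues and requirements are mutually independent. Finally, $n\ge2m$ and $b_i=\beta n/m$, where

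$$E(A+L)<\beta<E(A+U).$$

**Corollary 3.12.** *There is a constant $\varphi_0>0$, depending only on $\beta$, $\delta$, the distribution of $(A,L,U)$ and, in case* (i), *on $d$, such that the conclusion of Theorem 3.11 holds with $k=n/(2m)$ in each of the following cases.*

(i) *$d$ is fixed and $g\le\varphi\le\varphi_0$. An example is the uniform distribution on a long interval.*

(ii) *$d$ is arbitrary and the failure rate $g/(1-G)$ is at most $\varphi\le\varphi_0$. An example is the exponential distribution with a large mean.*

(iii) *$d=m$, the failure rate tends to zero at infinity, and $m$ is sufficiently large. Examples are all lognormal and Pareto distributions. In this case the probability bound decreases by $nq^m$, for a constant $q<1$ that also depends on $G$.*

**Proof.** Fix the eligibility set, revenues and requirements of a job. At any prices in $\Lambda^m$, its pseudo-profits have the form $P_{ij}+\xi_i$ with $\xi_i\in[-2,1]$. Let $h\in T\subseteq\mathcal I_j$ with $|T|=t\ge2$. We claim that, for any such shifts and any $\varepsilon\le3$,

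$$\Pr(h\text{ is best and all of }T\text{ are within }\varepsilon\text{ of }h)\le\frac{K_0(4\varphi\varepsilon)^{t-1}}{t\binom dt},\tag{10}$$

where $K_0$ is a constant.

In case (i), conditioning on $P_{hj}$ bounds the probability by $(\varphi\varepsilon)^{t-1}$. Thus $K_0=d2^d$ suffices.

In case (ii), assume $\varphi\le1/9$, condition on $P_{hj}=x$, and put $y=1-G(x)$. The other profits in $T$ must lie in intervals of length $\varepsilon$ inside $[x-6,x+3]$. There the density is at most $\varphi e^{6\varphi}y\le2\varphi y$. Each profit outside $T$ must be at most $x+3$, which has probability at most $1-y/2$. Since $y$ is uniform on $(0,1)$, the probability in (10) is at most

$$\int_0^1(2\varphi\varepsilon y)^{t-1}(1-y/2)^{d-t}\,dy\le\frac{2(4\varphi\varepsilon)^{t-1}}{t\binom dt}.$$

In case (iii), choose any $\varphi\le\varphi_0$, and choose $x_0$ such that the failure rate is at most $\varphi$ on $[x_0,\infty)$. Condition every job on $\max_iP_{ij}\ge x_0+9$. This excludes an event of probability at most $nq^m$, where $q=G(x_0+9)$. It preserves symmetry, the independence of the jobs, and the independence of the profits from the other data. A best agent now has profit at least $x_0+6$. The preceding calculation therefore gives (10) with $K_0=4$, once $q^m\le1/2$.

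Let $X$ count the eligible agents, other than the one with the largest fixed profit, whose fixed profit is within 3 of the largest. Taking $\xi=0$, $t=2$ and $\varepsilon=3$ in (10) gives $EX\le12K_0\varphi$. A job with $X=0$ is firm for the top agent, and any job is possible for at most $X$ other agents.

By symmetry, each agent has in expectation at least $(1-EX)n/m$ reserve jobs. The two expectations in Assumption 3.3 are, respectively, at least $(E(A+U)-EX)n/m$ and at most $(E(A+L)+\eta+EX)n/m$. For small $\varphi_0$, Assumptions 3.2 and 3.3 thus hold with $k=n/(2m)$ and

$$\eta=\tfrac14\min\{\beta-E(A+L),\ E(A+U)-\beta\}.$$

Finally, $\Pr(T\subseteq\mathcal I_j)=\binom dt/\binom mt$, so we may take $\gamma_e=K_0(8\varphi)^{t-1}/\big(t\binom mt\big)$. This gives

$$\Gamma\le\frac{K_0n}m\sum_{t\ge2}t\,8^t(8\varphi)^{t-1},\qquad\Gamma'\le\frac{K_0n}{m(m-1)}\sum_{t\ge2}t(t-1)\,8^t(8\varphi)^{t-1}.$$

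For $\varphi\le1/128$ we conclude that

$$\theta=O(\varphi),\qquad\theta'=O(\varphi),\tag{11}$$

uniformly in $m$ and $n$. Assumption 3.4 follows for small $\varphi_0$. □

## 4. The set partitioning relaxation

Branch-and-price methods use the linear program

$$
\begin{aligned}
\text{maximize }\ &\sum_{i,J}V_i(J)\,y_{iJ}\\
\text{subject to }\ &\sum_Jy_{iJ}=1&&i=1,\dots,m\\
&\sum_i\sum_{J\ni j}y_{iJ}=1&&j=1,\dots,n\\
&y\ge0,
\end{aligned}\tag{SP}
$$

where $J$ ranges over the job sets that are feasible for agent $i$. Local consistency relaxations of this kind are exact on trees (see Wainwright and Jordan [20]). The eligibility graph may be complete, but the core is typically a forest, and this is enough.

**Theorem 4.1.** *Under the hypotheses of Theorem 3.11,* (SP) *has an integral optimal solution with probability at least $1-3\theta\theta'-Cme^{-ck}$.*

**Proof.** Let (SP′) be obtained from (SP) by replacing $V_i$ with $F_i$ and allowing all sets of eligible jobs. By Lemma 2.1, its value is at least that of (SP). Let $y$ be optimal for (SP′), and write $x_{ij}=\sum_{J\ni j}y_{iJ}$.

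We first show by induction that $y$ uses only candidates. If this holds at the start of a round, every set $J$ used by agent $i$ satisfies $\mathcal D_i\subseteq J\subseteq\mathcal C_i$. Suppose that $y_{iJ}>0$, that $j\in J$, and that (3) holds with maximizer $h$. Then $x_{hj}<1$, so $h$ uses some set $J'$ that does not contain $j$. Move a small weight from $J$ to $J\setminus\{j\}$ at agent $i$, and the same weight from $J'$ to $J'\cup\{j\}$ at agent $h$. This preserves feasibility and, as in (4), increases the objective, a contradiction.

Suppose now that the core is a forest. Root each component at an agent, and draw a set for that agent according to $y$. Then proceed down the tree. If a job $j$ is not in the set drawn for its parent $i$, give it to a child $h$ with probability $x_{hj}/(1-x_{ij})$. Each child draws its set according to $y$, conditioned on containing $j$ or on not containing $j$, as appropriate. Agents without undecided jobs receive $\mathcal D_i$.

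By induction down the tree, each agent's set has the distribution prescribed by $y$. Thus $y$ is a convex combination of assignments, and (SP′) has the same value as (R). On $\mathcal G$, this is the value of (P), so an optimal solution to (P) is optimal for (SP).

A component with a cycle has at least two jobs. By Lemma 3.9, the probability that $\mathcal G$ holds and the core contains a cycle is at most

$$\theta\theta'\sum_{s\ge2}\sum_{z\ge2s}sz\,2^{-z}\le3\theta\theta'.\qquad\square$$

**Corollary 4.2.** *In cases* (i) *and* (ii) *of Corollary 3.12,* (SP) *has an integral optimal solution with probability at least $1-O(\varphi^2)-Cme^{-cn/(2m)}$. In case* (iii), *this probability tends to one if $m\to\infty$, $n\ge(4/c)\,m\ln m$ and $\log n=o(m)$.*

**Proof.** Apply Theorem 4.1 and (11). In case (iii), $\varphi$ can be chosen arbitrarily small, $C$ and $c$ do not depend on it, and $nq^m\to0$ for each choice. □

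## 5. Rigid jobs

Beier and Vöcking [3] showed that small random perturbations do not make strongly NP-hard binary problems tractable, under standard complexity assumptions. The next result shows that the GAP remains hard even with i.i.d. profits and ample room for a feasible assignment. We use integer requirements, and an algorithm may read as many bits of the profits as it needs.

**Theorem 5.1.** *Consider instances with $\ell_{ij}=u_{ij}=0$, $|\mathcal I_j|\le3$ and $a_{ij}\in\{0,6,10,15,30\}$, in which some assignment uses at most $31/61$ of every capacity. Let the fixed profits be independent and uniform on $[0,1]$. If a polynomial-time algorithm finds an optimal solution with probability at least $2/3$, for every such choice of the remaining data, then* NP = RP.

**Proof.** We reduce from three-dimensional matching, which is NP-complete when each element lies in between one and three triples (Garey and Johnson [11]). Let the three ground sets have $q$ elements each, and let there be $m\ge q$ triples. We may assume that $m$ is large.

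Put $\nu=30m^4$ and create an agent of capacity $61\nu$ for each triple. Create the following classes of jobs.

- An element $e$ that lies in $d_e$ triples has $d_e\nu-1$ jobs, eligible for those triples. Their requirement $a_e$ is 15, 10 or 6 according to the ground set of $e$. We correspondingly put $g_e=2$, 3 or 5.
- Agent $i$ has $8\nu$ *private* jobs. They are eligible for $i$ with requirement 30, and for agent $i+1$ (cyclically) with requirement 0.

Spreading the element jobs evenly and placing all private jobs at requirement 0 uses at most $31\nu$ of each capacity.

For any assignment, feasible or not, let $\sigma_i$ be the capacity of agent $i$ minus its load. We have $a_e\equiv1\pmod{g_e}$, and $g_e$ divides the requirements of all other classes at the triples containing $e$. Hence

$$\sum_{i\ni e}\sigma_i\equiv1\pmod{g_e}\quad\text{for every element }e.\tag{12}$$

In a feasible assignment, the triples with positive slack therefore cover all elements. The total slack is at least $q$, and if it equals $q$, these triples form a perfect matching. It remains to show that, if a perfect matching exists, then with probability $1-o(1)$ every optimal assignment has total slack $q$.

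Let $\mu_0=1/60$ and $\varepsilon=c_0/m$ for a small constant $c_0$, and let $B=[\mu_0-\varepsilon,\mu_0+\varepsilon]^m$. If all prices equal $\mu\in[0,1/30]$ and each job goes to its preferred agent, the expected load of an agent is $31\nu+120\nu(1-30\mu)^2+O(1)$. At $\mu_0$ this is $61\nu+O(1)$. By Chernoff's bound, the following hold with probability $1-o(1)$.

(a) At the common price $\mu_0+\varepsilon$ all loads are below capacity, and at the common price $\mu_0-\varepsilon$ all are above it. At both prices every job has a unique best agent.

(b) For each class and each ordered pair $(h,i)$ of distinct agents eligible for it, at least $m^2$ jobs of the class prefer $h$ throughout $B$ and lose at most $200\varepsilon$ in pseudo-profit, at any prices in $B$, when moved to $i$.

For (b), it suffices that at the center of $B$ agent $h$ leads $i$ by an amount in $(60\varepsilon,140\varepsilon]$ and leads any third agent by more than $60\varepsilon$. This has probability $\Omega(\varepsilon)$ for each job.

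Let $\lambda$ minimize the dual function $\Phi(\lambda)=\sum_i\lambda_ib_i+\sum_j\max_if_{ij}(\lambda_i)$ over $B$. Suppose that $\lambda_i=\mu_0+\varepsilon$. Any job for which $i$ is best at $\lambda$ also has $i$ best at the common price $\mu_0+\varepsilon$. By (a), decreasing $\lambda_i$ would then decrease $\Phi$. The case $\lambda_i=\mu_0-\varepsilon$ is excluded in the same way. Thus $\lambda$ is interior to $B$, and by convexity it is an optimal dual solution of the LP-relaxation.

Every assignment satisfies

$$\Phi(\lambda)-\text{profit}=\sum_i\lambda_i\sigma_i+\sum_j\rho_j,\tag{13}$$

where $\rho_j\ge0$ is the loss in pseudo-profit of job $j$ relative to a best agent. A basic optimal solution of the LP-relaxation fills every capacity, uses only best agents, and splits at most $m$ jobs (Benders and van Nunen [5]; see also Martello and Toth [15]). Rounding each split job to one of its agents gives an assignment with $\rho=0$ and $\sum_i|\sigma_i|\le60m$.

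Let $\sigma^\circ$ be the indicator vector of a perfect matching. It also satisfies (12). Moving a job of element $e$ changes two slacks by $+1$ and $-1$ modulo $g_e$, and changes nothing modulo the other two primes. At most eight moves per element therefore make $\sigma\equiv\sigma^\circ\pmod{30}$. Then $O(m)$ moves of private jobs make $\sigma=\sigma^\circ$.

By (b), all these moves can use distinct jobs that lose at most $200\varepsilon$ each. For the resulting feasible assignment, (13) is at most $q(\mu_0+\varepsilon)+O(m\varepsilon)$. For a feasible assignment with total slack above $q$, it is at least $(q+1)(\mu_0-\varepsilon)$. The latter is larger when $c_0$ is small, which completes the proof. □

**Remark 2.** Multiplying the profits by a positive constant does not change these rigid instances, so no amount of dispersion makes them easy. Now divide their requirements by 60, and give each assignment the size range $[0,1/2]$ and an independent unit revenue uniform on $[1,2]$. Place each capacity halfway between the expected smallest and largest load of the agent's firm jobs. If the profits are multiplied by a large constant, Assumptions 3.2–3.4 hold with $k$ proportional to $\nu$, the last by (5). Theorem 3.11 thus applies to the flexible counterparts of the hard instances.

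## 6. Summary and concluding remarks

We have shown that random instances of the GAPFJ with enough flexible jobs, intermediate capacities and dispersed profits can be solved exactly in near-linear time with high probability, even when the number of agents is almost linear in the number of jobs. Flexible jobs keep an agent's price stable when a few assignments change. Iterated elimination exploits this stability and leaves only small, separate subproblems. When these subproblems are trees, the set partitioning relaxation is exact.

The constant in Assumption 3.4 is conservative, and the parameter values in the experiments of [16] are not covered by our assumptions. We also do not know whether a dispersion condition is necessary for flexible jobs, since Theorem 5.1 concerns only rigid ones. It would be interesting to determine whether exact solution becomes hard at some finite value of $\theta$.

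## Appendix

**Proof of Lemma 3.10.** For each agent, store its eligible jobs in a balanced tree ordered by unit revenue. Keep partial sums of $a_{ij}+\ell_{ij}$, $u_{ij}-\ell_{ij}$, $p_{ij}+r_{ij}\ell_{ij}$ and $r_{ij}(u_{ij}-\ell_{ij})$, over $\mathcal D_i$ and over $\mathcal C_i$. Inserting or removing a job and evaluating $\pi_i$ or $F_i$ then take time $O(\log n)$. This gives the second claim.

For each undecided job, keep the values $f_{ij}(\underline\lambda_i)$ and $f_{ij}(\bar\lambda_i)$ of its candidates in two heaps. In each round after the first, update only the agents whose sets have changed, and re-examine only their undecided jobs. Since $mk\le n$, a round takes time $O(N\log n)$.

Suppose that at some point every agent is a candidate for at most $t$ undecided jobs. Each agent's sets then change at most $t$ more times, and each change costs $O(t\log n)$. All remaining rounds together take time $O(N\log n+mt^2\log n)$. It therefore suffices to show that $t=O(\log n)$ after $O(\log n)$ rounds, except with probability $O(n^{-2})$. The exceptional event contributes only $O(N\log n)$ to the expected time, because there are at most $n^2$ rounds.

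Let $y_0=C_1\ln n/(\delta k)$ for a large absolute constant $C_1$. Except with probability $n^{-2}$, for every agent $i$,

$$\text{each interval }(\mu,\mu+y]\subseteq\Lambda\text{ with }y\ge y_0\text{ contains the revenues of at least }ky/4\text{ reserve jobs of }i.\tag{14}$$

There is nothing to prove if $y_0>1$. Otherwise, divide $\Lambda$ into equal cells of length between $y_0/8$ and $y_0/4$. By Chernoff's bound, every cell contains at least half its expected number of such revenues, with the stated probability. The cells inside an interval of length $y\ge y_0$ have total length at least $y/2$, and (14) follows.

For $\varepsilon\in(0,1]$, let $t(\varepsilon)=\lceil\delta k\max\{\varepsilon,2y_0\}/8\rceil$. Call $\varepsilon$ *bad* if there is a round in which all price intervals have length at most $\varepsilon$ and after which some agent $i$ is a candidate for at least $t=t(\varepsilon)$ undecided jobs.

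If this happens, let $S$ consist of $t$ of those jobs. By Lemma 3.7(i), $\lambda^S$ lies in the box of that round. For $j\in S$, let $h$ be a best agent at $\lambda^S$. It is still a candidate, by Theorem 3.1(i). Every surviving candidate $i'$ violates (3), so

$$f_{i'j}(\lambda_{i'}^S)\ge f_{i'j}(\underline\lambda_{i'})-\varepsilon\ge f_{hj}(\bar\lambda_h)-\varepsilon\ge f_{hj}(\lambda_h^S)-2\varepsilon.$$

Thus, for each job in $S$, the event $\mathcal E_e(\lambda^S,2\varepsilon)$ holds for some tie $e$ of that job that contains $i$. For fixed $S$, the vector $\lambda^S$ is independent of the jobs in $S$. The sum of $\gamma_e$ over the ties containing $i$ is at most $\Gamma/64$, and $\varepsilon\Gamma\le t$ by Assumption 3.4. A union bound over agents and over sets of $t$ ties with distinct jobs gives

$$\Pr(\varepsilon\text{ is bad})\le m\,\frac{(2\varepsilon\Gamma/64)^t}{t!}\le m\,10^{-t}\le n^{-3}.$$

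Let $\varepsilon^*$ be the first of $1,1/2,1/4,\dots$ that is smaller than $2y_0$. Except with probability $O(n^{-2})$, (14) holds and none of the $O(\log n)$ values $1,1/2,\dots,\varepsilon^*$ is bad.

In the first round, all price intervals have length at most 1. Suppose that in some round they have length at most $\varepsilon$, where $\varepsilon\ge2y_0$ is one of these values. After that round, every agent is a candidate for fewer than $\delta k\varepsilon/8$ undecided jobs. In the next round, the interval $(\underline\lambda_i,\underline\lambda_i+\varepsilon/2]$ either extends beyond $\bar r$ or, by (14), contains at least $k\varepsilon/8$ revenues of reserve jobs of $i$. By (7), the price intervals of that round have length at most $\varepsilon/2$.

After $O(\log n)$ rounds their length is therefore at most $\varepsilon^*$. Each agent is then left as a candidate for fewer than $t(\varepsilon^*)=O(\log n)$ undecided jobs, as required. □
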